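# The Exact Worst-Case Reserve for Multiple-Arrival Multiple-Deadline Energy Markets with Indivisible Unit-Rate Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forward market for Multiple-Arrival Multiple-Deadline (MAMD) energy services has an efficient competitive equilibrium when the consumers form a continuum. With finitely many indivisible unit-rate loads it may have none, unless some reserve is added to the supply. We determine exactly how much reserve is needed, in the worst case over horizons, supplies and quasi-linear utilities. A reserve guarantees an equilibrium if and only if, at every time slot, it is at least the number of offered arrival–deadline windows containing that slot. For the full menu on $\nu$ time segments, the peak requirement is $\lfloor(\nu+1)^2/4\rfloor$. The lower bound is an explicit market that has no equilibrium at any prices, however the reserve is committed. Its horizon is exponentially long.

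## 1 Introduction

Flexible loads can absorb part of the variability of renewable generation, provided that there are products which reward flexibility. Differentiated energy services are such products. A duration-differentiated service delivers constant power in a given number of time slots, which the supplier selects [2], [3]. Deadlines were added in [4]. The MAMD services studied by Mo, Chen, Qiu and Varaiya [1] also have arrival times, so each service is tied to a window of the horizon.

The main economic result of [1] is that an efficient competitive equilibrium exists without any concavity of the utilities. As in [2], the proof needs a continuum of consumers. For finitely many consumers, equilibria were constructed in [3] for a single window and identical convex or concave utilities. In general a finite market has no equilibrium. We ask how much the supply must be changed for the conclusion of [1] to survive.

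The theory of indivisible goods gives partial answers. Unimodular demand types need no change [5], but arbitrary utilities for MAMD services are not of this kind. The approximate equilibria of Starr [6] and Budish [7] have clearing errors that depend on the number of goods. Nguyen and Vohra [8] bound the error good by good, through a measure of the departure from substitutability. A load may treat all slots of its window as complements, so this bound also grows with the horizon.

In this paper, we show that the worst case is determined by the menu of windows alone. One unit of reserve for each window covering a slot is sufficient, for every horizon and every population of unit-rate loads. One unit fewer in any single segment is insufficient for some market with a long horizon, however large the reserve is in the other segments. On $\nu$ segments, the peak requirement is therefore $1$ for duration-differentiated services, $\nu$ with deadlines, and $\lfloor(\nu+1)^2/4\rfloor$ for MAMD services.

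Several earlier ideas enter the proofs. A fixed point followed by rounding is the scheme of [7], [8]. Our addition is to round the demand of each window inside the fixed point, which yields the exact constant. The lower bound adapts an idea of Bárány on balancing games: a bounded set within which a player can always answer $v$ by a move $\pm v$ has a whole zonotope in its closed convex hull [9], [10]. We unfold a game of this kind into a tree (compare [11]) and realize the tree as a static market.

Section 2 sets up the finite market. Section 3 states and proves the characterization. Section 4 compares the three families of services, and Section 5 concludes.

*Notation.* We write $\mathbb N$ for the nonnegative integers and $\underline n=\{1,\dots,n\}$. Inequalities between vectors are entrywise. The indicator of an assertion is $\mathbb 1(\cdot)$. To *round* a number is to replace it by its floor or its ceiling.

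## 2 MAMD Services with Indivisible Loads

### 2.1 Market Model Formulation

Integers $0=n_0<n_1<\dots<n_\nu=n$ divide $n$ time slots into $\nu$ *segments*. Segment $\kappa$ consists of the slots $n_{\kappa-1}+1,\dots,n_\kappa$, and $\kappa(t)$ is the segment of slot $t$.

A *window* is a pair $w=(a,d)$ of integers with $0\le a<d\le\nu$. It covers the segments $a+1,\dots,d$, and $\chi_w\in\{0,1\}^\nu$ is their indicator vector. Its set of slots is $I_w$, and $N_w=|I_w|$. The operator offers a set $\mathcal F$ of windows that covers every segment. In [1], all windows are offered. The *overlap vector* is
$$\omega=\sum_{w\in\mathcal F}\chi_w ,$$
so that $\omega_\kappa$ is the number of offered windows covering segment $\kappa$.

A *market* on $(\nu,\mathcal F)$ consists of the integers $n_1,\dots,n_\nu$ and three elements.

1) **Supply:** a profile $h\in\mathbb N^n$.

2) **Services:** the set $\mathcal S=\{(r,w)\mid w\in\mathcal F,\ 1\le r\le N_w\}$. One portion of $(r,w)$ delivers one unit of power in $r$ slots of $I_w$. The symbol $0$, also written $(0,w)$, means no purchase, and $\mathcal S_0=\mathcal S\cup\{0\}$.

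3) **Consumers:** each $i\in\underline m$ chooses one element of $\mathcal S_0$. Its utility $U_i:\mathcal S_0\to[0,\infty)$ is arbitrary, except that $U_i(0)=0$.

A *schedule* of $(r,w)$ is a vector $v\in[0,1]^n$ supported on $I_w$ whose entries sum to $r$. A bundle $q\in[0,\infty)^{\mathcal S}$ is *producible* from $h$ if there are schedules $v_s$ whose *load* $\sum_sq_sv_s$ is at most $h$. This is the flow form of the structure tensor condition in [1]. The schedules of a service form a convex set, so it makes no difference if different portions use different schedules.

Prices $\pi\in\mathbb R^{\mathcal S}$, with $\pi_0=0$, and choices $s_1,\dots,s_m$ form a *competitive equilibrium at $h$* if:

1) each $s_i$ maximizes $U_i(s)-\pi_s$ over $\mathcal S_0$;

2) the bundle $q_s=|\{i\mid s_i=s\}|$ is producible from $h$ and maximizes the revenue $\pi\cdot q$ over all producible bundles.

As in [1], the supplier compares $q$ with all real bundles. If it compares $q$ only with integer bundles, we speak of a *weak equilibrium*. We shall prove existence for the first notion and nonexistence for the second, so the answer does not depend on this convention.

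A *fractional choice* $x$ assigns a probability vector $(x_{is})_{s\in\mathcal S_0}$ to each consumer. Its bundle has entries $\sum_ix_{is}$. If this bundle is producible, adding the two equilibrium conditions gives
$$\sum_iU_i(s_i)\ \ge\ \sum_{i,s}x_{is}U_i(s).\tag{1}$$
Thus every competitive equilibrium is efficient, even in comparison with divisible loads. A weak equilibrium satisfies (1) for integer $x$.

Equilibria can fail to exist already for $\nu=1$. Let $h=(1,1)$. Suppose that one consumer values only duration one, at $2$, and another values only duration two, at $3$. By efficiency, only the second is served, so $\pi_1\ge2$ and $\pi_2\le3$. The supplier then prefers to sell two portions of duration one. At the supply $(2,1)$, in contrast, zero prices give an equilibrium.

### 2.2 Supply/Demand Matching under Slot Prices

We use the Integral Flow theorem in the following form [12]: the arc values of any real circulation in a directed graph can be rounded so that they still form a circulation.

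Given schedules $v_1,\dots,v_m$, send $\sum_tv_i(t)$ from a root to node $i$, send $v_i(t)$ from $i$ to slot $t$, and return the load of each slot to the root. The theorem gives the following fact.

**(F)** The schedules can be rounded entrywise to $(0,1)$-schedules of the same services, in such a way that the load of each slot is also rounded.

For $p\in[0,\infty)^n$, let $\pi_{(r,w)}(p)$ be the sum of the $r$ smallest numbers $p_t$ with $t\in I_w$. For one window, such prices appear in [2]. A schedule $v$ of $s$ is *cheapest* if $p\cdot v=\pi_s(p)$.

**Lemma 1.** *Let $\theta$ be the $r$th smallest price in $I_w$. A schedule of $(r,w)$ is cheapest if and only if, on $I_w$, it equals one where $p_t<\theta$ and zero where $p_t>\theta$. Moreover, if given schedules produce $q$ from $h$, then*
$$\pi(p)\cdot q\le p\cdot h .$$
*Equality holds if and only if all schedules in use are cheapest and the load equals $h_t$ wherever $p_t>0$.*

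**Proof.** We have $p\cdot v=\theta r+\sum_{t\in I_w}(p_t-\theta)v(t)$. This is minimized exactly by the schedules described, and the minimum is $\pi_{(r,w)}(p)$. Hence $\pi(p)\cdot q\le p\cdot\sum_sq_sv_s\le p\cdot h$, with the stated conditions for equality. ∎

In particular, the rounding in (F) turns cheapest schedules into cheapest schedules.

## 3 The Reserve Requirement of the Forward Market

A *reserve* is a vector $R\in\mathbb N^\nu$. Before trading, the operator may commit any part of it, with full knowledge of the utilities. Accordingly, a supply $h'\in\mathbb N^n$ is *$R$-admissible* if
$$h_t\le h'_t\le h_t+R_{\kappa(t)}\qquad\text{for all }t\in\underline n .$$

**Theorem 2.** *Fix $\nu$, $\mathcal F$ and $R\in\mathbb N^\nu$.*

*(a) If $R\ge\omega$, then every market on $(\nu,\mathcal F)$ has an efficient competitive equilibrium at some $R$-admissible supply.*

*(b) If $R_\kappa<\omega_\kappa$ for some $\kappa$, then there is a market on $(\nu,\mathcal F)$ that has no competitive equilibrium, and no weak equilibrium, at any $R$-admissible supply. Each of its consumers values services of one window only.*

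Part (a) is proved in Section 3.1, and part (b) in Sections 3.2–3.4.

### 3.1 Sufficiency of One Unit per Window

For a fractional choice $x$, let
$$\delta^w_j(x)=\sum_i\sum_{r\ge j}x_{i,(r,w)},\qquad (j,w)\in\mathcal S .$$
This is the demand in window $w$ for durations of at least $j$. All these numbers can be rounded at once, even when consumers hesitate between windows.

**Lemma 3.** *For every fractional choice $x$, there are choices $s_i$ with $x_{is_i}>0$ whose counts $\hat\delta^w_j=|\{i\mid s_i=(r,w),\ r\ge j\}|$ are roundings of $\delta^w_j(x)$.*

**Proof.** Take a root, a node for each consumer, and a node for each element of $\mathcal S_0$. Send $1$ from the root to each consumer $i$, and $x_{is}$ from $i$ to $s$. Send $\delta^w_j(x)$ from $(j,w)$ to $(j-1,w)$, and $m$ from the node $0$ to the root. This is a circulation. After rounding, each consumer sends its unit to a single node $s_i$ with $x_{is_i}>0$. By conservation, the arc leaving $(j,w)$ carries $\hat\delta_j^w$. ∎

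Lemma 3 may err by almost one unit in either direction for each window. Applied to a continuum equilibrium, it would therefore use a range of about $2\omega$. To halve the range, we let the prices respond to a demand that has already been rounded down. Define
$$\Gamma(\delta)=\big[\lceil\delta\rceil-1,\ \lfloor\delta\rfloor\big].$$
This is $\{\lfloor\delta\rfloor\}$ for noninteger $\delta$ and $[\delta-1,\delta]$ for integer $\delta$. The graph of $\Gamma$ is closed, and
$$\gamma\le\lfloor\delta\rfloor\le\lceil\delta\rceil\le\gamma+1\qquad\text{for all }\gamma\in\Gamma(\delta).\tag{2}$$

**Proof of Theorem 2(a).** Let $P>0$ exceed all utilities. Consider the compact convex set of tuples $(p,x,\gamma,Q)$, where $p\in[0,P]^n$, $x$ is a fractional choice, $\gamma\in[-1,m]^{\mathcal S}$, and $Q=(Q^w)_{w\in\mathcal F}$. Each $Q^w$ is a doubly stochastic matrix with rows $t\in I_w$ and columns $j\in\underline{N_w}$. Put
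$$g_t=\sum_{w:\,t\in I_w}\ \sum_jQ^w(t,j)\,\gamma^w_j .$$
Map $(p,x,\gamma,Q)$ to the set of all $(\tilde p,\tilde x,\tilde\gamma,\tilde Q)$ such that:

- $\tilde p$ maximizes $\tilde p\cdot(g-h)$ over $[0,P]^n$;
- each $\tilde x_i$ is supported on the maximizers of $U_i(s)-\pi_s(p)$;
- $\tilde\gamma^w_j\in\Gamma(\delta^w_j(x))$ for all $(j,w)\in\mathcal S$;
- each $\tilde Q^w$ maximizes $\sum_{t,j}j\,p_t\,\tilde Q^w(t,j)$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem [13], it has a fixed point $(p,x,\gamma,Q)$. The first condition gives
$$g_t\le h_t\ \text{ if }p_t<P,\qquad g_t\ge h_t\ \text{ if }p_t>0.\tag{3}$$

By Birkhoff's theorem and the rearrangement inequality, $Q^w$ is a convex combination of permutation matrices that rank $I_w$ by nondecreasing price. Hence $v_{(r,w)}(t)=\sum_{j\le r}Q^w(t,j)$, for $t\in I_w$, defines a cheapest schedule of $(r,w)$.

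Apply Lemma 3 to $x$. Each resulting $s_i$ is optimal for consumer $i$ at the prices $\pi(p)$. With the above schedules, the load is
$$z_t=\sum_{w:\,t\in I_w}\ \sum_jQ^w(t,j)\,\hat\delta^w_j .$$
The rows of $Q^w$ sum to one, so (2) yields
$$g_t\le z_t\le g_t+\omega_{\kappa(t)}.\tag{4}$$
If $p_t=P$, any service with a cheapest schedule that uses slot $t$ costs at least $P$, by Lemma 1. No consumer chooses such a service, so $z_t=0$. Together with (3) and (4), this shows that
$$z_t\le h_t+\omega_{\kappa(t)}\ \text{ for all }t,\qquad z_t\ge h_t\ \text{ if }p_t>0.\tag{5}$$

The bounds in (5) are integers. By (F), there are cheapest $(0,1)$-schedules of $s_1,\dots,s_m$ whose load $\hat z$ also satisfies (5). Set $h'_t=\max\{h_t,\hat z_t\}$. Then $h'$ is $\omega$-admissible, $\hat z\le h'$, and $\hat z_t=h'_t$ wherever $p_t>0$. By Lemma 1, the chosen bundle maximizes the revenue at the prices $\pi(p)$ and the supply $h'$. We have thus obtained a competitive equilibrium, which is efficient by (1). ∎

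Since $h'\ge h$, inequality (1) also shows that this equilibrium attains at least the optimal welfare of divisible loads under the original supply.

### 3.2 A Rounding Problem in Which the Errors Add Up

Inequality (4) charges every window separately. One might hope that errors in different windows can be made to cancel. We now construct a rounding problem in which they cannot.

Consider $L$ *levels*. A *rectangle* is a pair $(w,J)$, where $w\in\mathcal F$ and $J$ is a nonempty interval of $\underline L$. A *system* is a finite family of rectangles $(w_i,J_i)$ with weights $x_i\in[0,1]$. Given $y_i\in\{0,1\}$ for all $i$, the *error* at level $\ell$ is
$$e_\ell=\sum_{i:\,\ell\in J_i}(y_i-x_i)\chi_{w_i}\in\mathbb R^\nu .$$
We call $y$ *$R$-balanced* if $|e_\ell(\kappa)|\le R_\kappa$ for all $\ell$ and $\kappa$.

We first make a single window produce errors that differ by almost two. That interval matrices can force a rounding error close to one is classical; see [14]. We need to control the spread of the errors.

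**Lemma 4.** *Let $b\ge4$ be even. There are pairs $J_i$ of consecutive elements of $\underline{b^2}$, with weights $x_i\in[0,1)\cap\frac1b\mathbb Z$, such that for all $y_i\in\{0,1\}$ the numbers $\lambda_j=\sum_{i:\,j\in J_i}(y_i-x_i)$ satisfy*
$$\max_j\lambda_j-\min_j\lambda_j\ge2-3/b .$$

**Proof.** Split $\underline{b^2}$ into $b$ groups of $b$ consecutive positions, indexed by $\phi=0,\dots,b-1$. Number the positions of each group from $1$ to $b$. In group $\phi$, take the pairs $\{j,j+1\}$ for $1\le j<b$. The weight of such a pair is the fractional part of $(\phi-j)/b$ if $j$ is odd, and of $j/b$ if $j$ is even. The latter formula gives zero for the absent pairs $j=0$ and $j=b$.

The pairs containing position $j$ therefore have total weight $(\phi+(-1)^j)/b$ modulo one. Hence the integer $b\lambda$ is congruent modulo $b$ to $1-\phi$ at the odd positions of the group, and to $-1-\phi$ at its even positions. Each pair has one odd and one even position, so $\lambda$ has the same average over the odd and over the even positions of a group.

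Let $\alpha$ be the minimum of $b\lambda$ over all $b^2$ positions. Consider the group with $1-\phi\equiv\alpha-1\pmod b$. At its odd positions, $b\lambda$ is at least $\alpha$ and congruent to $\alpha-1$, so it is at least $\alpha+b-1$. Some even position thus has $b\lambda\ge\alpha+b-1$. There $b\lambda\equiv\alpha-3$, which forces $b\lambda\ge\alpha+2b-3$. ∎

Next, we nest copies of this family so that the spreads of all windows through a segment accumulate.

**Lemma 5.** *Suppose that $R_{\kappa_0}<\omega_{\kappa_0}$. Put*
$$\omega_0=\omega_{\kappa_0},\qquad \bar R=\max_\kappa R_\kappa,\qquad b=4\omega_0,\qquad H=8\omega_0\nu^2\bar R+1 .$$
*There is a system with $L=(\omega_0b^2+1)^H$ levels and weights in $\frac1b\mathbb Z$ for which no $y$ is $R$-balanced.*

**Proof.** Let $w^1,\dots,w^{\omega_0}$ be the offered windows covering $\kappa_0$. Take the complete ordered tree of depth $H$ in which each internal node has $\omega_0b^2+1$ children. Its leaves, from left to right, are the levels.

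Divide the children of each internal node into $\omega_0$ batches of $b^2$ consecutive children, and one *idle* child. Place a copy of the family of Lemma 4 on each batch. A pair in batch $k$ gives a rectangle with the weight of that pair. Its window is $w^k$, and its levels are the leaves in the subtrees of the two paired children. This defines the system.

Suppose that $y$ is $R$-balanced. For a node $\xi$, let $e_\xi$ be the sum of $(y_i-x_i)\chi_{w_i}$ over the rectangles whose pair contains $\xi$ or an ancestor of $\xi$. This vector is zero at the root, and at a leaf it is the error of that level. It does not change when we pass to an idle child. Following idle children down to a leaf, we obtain
$$|e_\xi(\kappa)|\le R_\kappa\qquad\text{for all nodes }\xi\text{ and all }\kappa.\tag{6}$$
By Lemma 4, for every $k$, each internal node $\xi$ has two children with vectors
$$e_\xi+\lambda^+\chi_{w^k}\quad\text{and}\quad e_\xi+\lambda^-\chi_{w^k},\qquad\text{where }\lambda^+-\lambda^-\ge2-3/b.\tag{7}$$

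Define $u\in\mathbb N^\nu$ by $u_\kappa=1$ for $\kappa<\kappa_0$, $u_{\kappa_0}=0$, and $u_\kappa=\kappa_0$ for $\kappa>\kappa_0$. For $w^k=(a,d)$, let
$$c_k=u\cdot\chi_{w^k}=(\kappa_0-1-a)+\kappa_0(d-\kappa_0).$$
Since $0\le\kappa_0-1-a<\kappa_0$, the integers $c_k$ are distinct. They satisfy $0\le c_k\le\sum_\kappa u_\kappa\le\nu^2$. For $0\le j\le H$ and $\sigma\in\mathbb R$, put
$$f_j(\sigma)=\max_{\xi\text{ of depth }j}\big(u\cdot e_\xi-\sigma\,e_\xi(\kappa_0)\big),\qquad\Phi_j=\sum_{k=1}^{\omega_0}f_j(c_k).$$
Then $\Phi_0=0$, and (6) gives $\Phi_H\le2\omega_0\nu^2\bar R$. We show that $\Phi_j$ grows too fast for this bound.

Fix $j<H$ and $k$, and let $\xi$ attain $f_j(c_k)$. Since $\chi_{w^k}(\kappa_0)=1$, the two children in (7) give
$$f_{j+1}(c_k-\tfrac12)\ge f_j(c_k)+\tfrac12\big(e_\xi(\kappa_0)+\lambda^+\big),$$
$$f_{j+1}(c_k+\tfrac12)\ge f_j(c_k)-\tfrac12\big(e_\xi(\kappa_0)+\lambda^-\big).$$
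Adding these inequalities, summing over $k$ and using $b=4\omega_0$, we get
$$\sum_k\Big(f_{j+1}(c_k-\tfrac12)+f_{j+1}(c_k+\tfrac12)\Big)\ge2\Phi_j+\omega_0-\tfrac38 .\tag{8}$$

On the other hand, $f_{j+1}$ is convex, and by (6) its slopes lie in $[-R_{\kappa_0},R_{\kappa_0}]$. The quantity
$$f_{j+1}(c_k-\tfrac12)+f_{j+1}(c_k+\tfrac12)-2f_{j+1}(c_k)$$
is half the difference between the chord slopes on $[c_k,c_k+\frac12]$ and on $[c_k-\frac12,c_k]$. These $2\omega_0$ intervals have disjoint interiors, and their chord slopes are nondecreasing from left to right. The quantities therefore sum to at most $R_{\kappa_0}\le\omega_0-1$. Comparing with (8), we find that
$$2\Phi_{j+1}+\omega_0-1\ge2\Phi_j+\omega_0-\tfrac38 .$$
Thus $\Phi_{j+1}\ge\Phi_j+\frac14$ for all $j<H$. It follows that $\Phi_H\ge H/4>2\omega_0\nu^2\bar R$, a contradiction. ∎

### 3.3 From the Rounding Problem to a Market

A market has freedoms that the rounding problem lacks: the prices may move, and the supplier may reschedule the loads. The following construction makes both useless.

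**Lemma 6.** *Suppose that a system with $L$ levels and weights in $\frac1b\mathbb Z$ has no $R$-balanced $y$. Then some market on $(\nu,\mathcal F)$ with $n=\nu Lb$ slots has no competitive equilibrium at any $R$-admissible supply.*

**Proof.** *Slots.* Let each segment $\kappa$ consist of $L$ *cells* $(\kappa,\ell)$, each with $b$ slots. Give the slots of cell $(\kappa,\ell)$ the reference price $p_t=\nu\ell+\kappa>0$. Different cells have different prices, and lower levels are cheaper.

In this proof, "cheapest" refers to $p$. By Lemma 1, a cheapest schedule fills the cells of its window in order of price, and only the last cell it uses can be partly filled. Its total on each cell is thus determined by the service.

*Consumers.* A consumer *of type* $(w,D)$, with $\emptyset\ne D\subseteq\{0,\dots,N_w\}$, has utility
$$U(r,w)=\pi_{(r,w)}(p)+\mathbb 1(0\notin D)\qquad\text{for }r\in D,$$
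and zero utility for everything else. At the prices $\pi(p)$, its optimal choices are exactly the $(r,w)$ with $r\in D$. We introduce four classes of consumers.

1) For each rectangle $i$, with $w_i=(a,d)$ and $J_i=\{\ell_1,\dots,\ell_2\}$, there is a *switching* consumer of type
$$\big(w_i,\ \{b(d-a)(\ell_1-1),\ b(d-a)\ell_2\}\big).$$
Let $y_i=1$ mean that it takes the longer duration. Under cheapest schedules, this class puts the load
$$A_C(y)=\sum_i\chi_{w_i}(\kappa)\Big(\mathbb 1(\ell<\min J_i)+y_i\,\mathbb 1(\ell\in J_i)\Big)$$
on each slot of the cell $C=(\kappa,\ell)$. Note that $A_C(y)-A_C(x)=e_\ell(\kappa)$.

2) For each cell $C=(\kappa,\ell)$, fix an offered window $w_C$ covering $\kappa$. Let $r_C$ be the number of its slots that are cheaper than those of $C$. There are $R_\kappa$ *marginal* consumers of type $(w_C,\{r_C,\dots,r_C+b\})$. Each fills the cheaper cells of $w_C$ and may take any subset of $C$.

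3) For each cell $C$, there is one *padding* consumer of type $(w_C,\{r_C+k_C\})$, where
$$k_C=b\big(\lceil A_C(x)\rceil-A_C(x)\big)\in\{0,\dots,b-1\}.$$

4) For each $s\in\mathcal S$, there are $b$ *anchor* consumers, with utility $B$ for $s$ and zero for everything else. Here $B$ exceeds all the prices $\pi_s(p)$, as well as the sum of the largest utilities of all consumers in the first three classes. The anchors are needed only in Section 3.4.

*Supply.* Suppose that all consumers make optimal choices at $\pi(p)$ and receive cheapest schedules. Let $\beta_C$ be the average load on the slots of $C$ due to the anchors and to the marginal and padding consumers of other cells. This number does not depend on the choices or the schedules. It is an integer, because the anchors come in groups of $b$, and each of the other contributors fills $C$ or avoids it. Define
$$h_t=\beta_C+\lceil A_C(x)\rceil\qquad\text{for }t\in C .$$

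*A fractional plan.* Let $h'$ be any $R$-admissible supply. Let switching consumer $i$ take its longer duration with weight $x_i$ and its shorter duration with weight $1-x_i$. Give the padding and anchor consumers cheapest schedules that are constant on each cell. Let the $k$th marginal consumer of $C$ take, within $C$, the slots with $h'_t-h_t\ge k$.

The load on a slot $t\in C$ is then
$$\beta_C+A_C(x)+k_C/b+(h'_t-h_t)=h'_t .$$
The plan uses only optimal choices at $\pi(p)$ and cheapest schedules. By Lemma 1, its total utility is $V+p\cdot h'$, where $V=\sum_i\max_s\big(U_i(s)-\pi_s(p)\big)$ and the sum is over all consumers.

*Nonexistence.* We now use the standard duality between equilibria and fractional optima [15]. Suppose that choices $s_i$, with bundle $q$, form a competitive equilibrium at $h'$ for some prices. These prices need not be related to $p$. By (1) and Lemma 1,
$$V+p\cdot h'\le\sum_iU_i(s_i)=\sum_i\big(U_i(s_i)-\pi_{s_i}(p)\big)+\pi(p)\cdot q\le V+p\cdot h' .$$
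Equality holds throughout. Hence every $s_i$ is optimal at $\pi(p)$, the schedules that produce $q$ are cheapest, and their load is exactly $h'$.

Let $y$ record the choices of the switching consumers. Average the equality of load and supply over the cell $C=(\kappa,\ell)$. This gives
$$\beta_C+A_C(y)+k_C/b+\eta_C=\beta_C+\lceil A_C(x)\rceil+\rho_C ,$$
where $\eta_C$ is the average load on $C$ of its own marginal consumers, and $\rho_C$ is the average of $h'_t-h_t$ over $C$. Both lie in $[0,R_\kappa]$. Therefore
$$|e_\ell(\kappa)|=|A_C(y)-A_C(x)|=|\rho_C-\eta_C|\le R_\kappa$$
for every cell. So $y$ is $R$-balanced, which is a contradiction. ∎

The construction explains why the two bounds meet. The windows through segment $\kappa$ force an error spread of almost $2\omega_\kappa$. The reserve absorbs a spread of $R_\kappa$, and the marginal consumers, who keep the reference prices valid, absorb another $R_\kappa$.

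### 3.4 Integer Production

Lemmas 5 and 6 exclude competitive equilibria. To exclude weak equilibria as well, we show that the two notions agree when every service is sold.

**Lemma 7.** *Let $h\in\mathbb N^n$, and let $q$ maximize $\pi\cdot q$ among the integer bundles producible from $h$. If $q_s\ge1$ for all $s\in\mathcal S$, then $q$ maximizes $\pi\cdot q$ among all producible bundles.*

**Proof.** By (F), we may fix $(0,1)$-schedules for all portions in $q$. Consider a window $w$. Let $z^w$ be the load of its portions, and let $\delta_j$ be the number of them with duration at least $j$. Put $\mu_j=\pi_{(j,w)}-\pi_{(j-1,w)}$, so that the revenue from $w$ is $\sum_j\mu_j\delta_j$. Since every service is sold, $\delta_j$ is strictly decreasing in $j$, and $z^w_t\ge1$ on $I_w$.

For $1\le j<N_w$, a portion of duration $j+1$ can hand one of its slots to a portion of duration $j-1$, or to a new portion if $j=1$. This keeps the load and changes the revenue by $\mu_j-\mu_{j+1}$. Hence $\mu_j\le\mu_{j+1}$.

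For $z\in\mathbb N^{I_w}$ with sorted entries $z_{[1]}\ge z_{[2]}\ge\cdots$, let $G_w(z)=\sum_j\mu_jz_{[j]}$. Selling one portion on each nonempty set $\{t\mid z_t\ge k\}$, $k\ge1$, has load $z$ and revenue $G_w(z)$.

Let $S_k=\sum_{j\le k}(\delta_j-z^w_{[j]})$. A portion of duration $r$ puts at most $\min\{r,k\}$ on any $k$ slots. Thus $S_k\ge0$, and $S_0=S_{N_w}=0$. Summation by parts gives
$$G_w(z^w)-\sum_j\mu_j\delta_j=\sum_{k=1}^{N_w-1}(\mu_{k+1}-\mu_k)S_k\ge0 .$$
By the optimality of $q$, equality holds. So $\mu_k<\mu_{k+1}$ implies $S_k=0$, and then $S_{k-1},S_{k+1}\ge0$ give
$$z^w_{[k]}\ge\delta_k>\delta_{k+1}\ge z^w_{[k+1]} .$$
Ranks with equal loads therefore have equal $\mu$, and we may define $p^w_t=\mu_j$ whenever $z^w_t=z^w_{[j]}$. Changing the single entry $z^w_t$ by $\pm1$ changes $G_w$ by exactly $\pm p^w_t$.

The total revenue is $\sum_wG_w(z^w)$, and no feasible integer change of the loads increases it. Removing a unit shows that $p^w_t\ge0$. Moving a unit between two windows at slot $t$ shows that $p^w_t$ has a value $p_t$ independent of $w$. Adding a unit shows that $p_t=0$ if slot $t$ has unused supply. Consequently $\pi=\pi(p)$, and the revenue is $\sum_wp\cdot z^w=p\cdot h$. By Lemma 1, no producible bundle earns more. ∎

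**Proof of Theorem 2(b).** Take the market that Lemma 6 builds from the system of Lemma 5. Each of its consumers values services of one window only, and it has no competitive equilibrium at any $R$-admissible supply.

Suppose that it has a weak equilibrium at such a supply. The fractional plan shows that the bundle of all anchors is producible. By (1) for integer choices and the size of $B$, every anchor obtains its service. Every service is thus sold. By Lemma 7, the weak equilibrium is a competitive equilibrium, which is impossible. ∎

## 4 Comparison with the Benchmark Models

Theorem 2 applies to each family of services discussed in [1]. The last column below uses five segments, as in the parking example of that paper.

| Services | Offered windows | Exact reserve in segment $\kappa$ | $\nu=5$ |
|---|---|---|---|
| Duration-differentiated, one market per segment | $(\kappa-1,\kappa)$ | $1$ | $1,1,1,1,1$ |
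| Duration-deadline | $(0,d)$ | $\nu+1-\kappa$ | $5,4,3,2,1$ |
| MAMD | all $(a,d)$ | $\kappa(\nu+1-\kappa)$ | $5,8,9,8,5$ |

An operator may also be able to withhold supply. This moves the required range but does not shorten it.

**Corollary 8.** *Let all windows on $\nu$ segments be offered. The least uniform reserve that guarantees a competitive equilibrium in every market is*
$$\omega^*=\lfloor(\nu+1)^2/4\rfloor .$$
*The least integer $D$ such that every market has a competitive equilibrium at some $h'\in\mathbb N^n$ with $\max_t|h'_t-h_t|\le D$ is $\lceil\omega^*/2\rceil$.*

**Proof.** The first claim is Theorem 2, since $\max_\kappa\kappa(\nu+1-\kappa)=\omega^*$.

The proof of Theorem 2(a) is valid for any integer vector $h$ with $h_t+\omega_{\kappa(t)}\ge0$, and it produces $h'\ge\hat z\ge0$. Applying it to the vector with entries $h_t-\lfloor\omega_{\kappa(t)}/2\rfloor$ shows that $D=\lceil\omega^*/2\rceil$ suffices.

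If $2D<\omega^*$, take the market of Theorem 2(b) for the uniform reserve $2D$, and raise its supply by $D$ in every slot. No supply within distance $D$ of the new profile admits an equilibrium. ∎

The simulations in [1] show that a richer menu of windows uses a given supply better. The table shows what that menu can cost when loads are indivisible. Its entries are sufficient for every horizon, including the sixteen slots of the parking example. We have proved them necessary only for long horizons. For the uniform reserve $\omega^*-1$, Lemmas 5 and 6 give a market with $n=2^{O(\nu^6\log(2\nu))}$ slots.

## 5 Conclusions and Future Work

We have determined how far the equilibrium theorem for MAMD services extends from a continuum to finitely many unit-rate loads. It holds after adding at most one unit per covering window to each slot. No smaller reserve that is independent of the horizon will do, for any menu of windows and in any segment.

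Three questions remain open here. The first is the exact requirement for a prescribed number of slots. The second is whether the supply adjustment of Theorem 2(a) can be computed in polynomial time, since our proof uses a fixed point. The third is the corresponding characterization when loads have different power ratings.
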